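# Depth Reduces the Sample Complexity of Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments of Arora, Cohen, Hu and Luo indicate that a deep matrix factorization, trained without explicit regularization, recovers a low-rank matrix from fewer observations than a shallow one. We prove a separation of this kind for Gaussian matrix sensing, with the rank $r$ fixed and the dimension $d$ growing. We give explicit matrices that gradient flow recovers from $O(rd\log r)$ measurements at every depth $N\ge3$, starting from polynomially small initialization. At depth $2$ the same matrices require $\Omega(r^2d)$ measurements, for every initialization scale above a fixed power of $1/d$ and every stopping time. The cause is that sampling noise from different stages of training does not commute. Over $k$ stages its effect grows like $k$ in a shallow factorization, and like $\sqrt k$ in a deep one.

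## 1 Introduction

When many predictors fit the training data, the optimizer decides which one is returned, and its decision depends on how the predictor is parameterized. Low-rank matrix recovery isolates this effect. One writes the unknown matrix as
$$W=W_NW_{N-1}\cdots W_1,\qquad W_j\in\mathbb R^{d\times d},\tag{1}$$
and fits linear measurements of it by gradient descent from near zero. Every depth $N$ expresses the same matrices, so any difference in recovery comes from the training dynamics.

Gunasekar et al. [9] conjectured that depth $2$ minimizes nuclear norm, and proved this for commuting measurements. Arora, Cohen, Hu and Luo [2] extended that proof to all depths. Yet in their experiments with random measurements, depths $3$ and $4$ recovered from fewer observations than depth $2$. They remarked that depth $2$ might catch up, though only with initialization far smaller than is used in practice. This suggests the following question.

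**Question 1.** *For random measurements, is there a range of sample sizes in which a deep factorization recovers the target, while a shallow one fails from every initialization that is at least an inverse polynomial in the dimension?*

We answer positively, in the symmetric setting with identity initialization used in the theorems of [9] and [2]. The ratio between the two ends of the range is unbounded as the rank grows.

### 1.1 Paper overview

Section 2 states a lower bound for depth $2$, an upper bound for depth $N\ge3$, and the resulting separation. Section 3 explains the dynamics behind them. Sections 4 and 5 discuss related work and open problems. Complete proofs are in the appendices.

## 2 How many measurements does each depth need?

Let $A_1,\dots,A_m$ be independent symmetric Gaussian matrices, normalized so that $\langle A_i,B\rangle\sim\mathcal N(0,\|B\|_F^2/m)$ for symmetric $B$. Write $\mathcal A(B)=(\langle A_i,B\rangle)_i$, and let $\mathcal A^\dagger$ be the adjoint. The target $W^*\succeq0$ has nonzero eigenvalues $\sigma_1>\dots>\sigma_r$. We call it *$\gamma$-separated* if $\sigma_{j+1}\le\gamma\sigma_j$ for all $j$.

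With $y=\mathcal A(W^*)$, we run gradient flow on $\frac12|y-\mathcal A(W_N\cdots W_1)|^2$ from $W_j(0)=\alpha I$. Throughout, $m=\lfloor\beta d\rfloor$ and $d\to\infty$, while $\beta$, $r$ and the $\sigma_j$ stay fixed.

### 2.1 Depth 2 learns only $O(\sqrt{m/d})$ components

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $N=2$, $a\ge1$, $\beta\ge C\ln^2(2a)$, and*
$$k^*=\lfloor\sqrt{2\beta}\,\ln(2a)\rfloor+2 .$$
*Let $W^*$ have rank $r\ge k^*$ and be $\gamma$-separated with $\gamma\le c/(a\sqrt\beta)$. Almost surely, for all large $d$ the loss tends to zero from every $\alpha^2\ge d^{-a}$, and yet*
$$\liminf_{d\to\infty}\ \inf_{\alpha^2\ge d^{-a}}\ \inf_{t\ge0}\ \|W(t)-W^*\|_F\ \ge\ \sigma_{k^*}.$$

*Proof sketch (complete proof in Appendix B.1).* Components are learned one at a time, with long plateaus between them. On each plateau the small eigenvalues of $W$ cover a fraction of order $\beta^{-1/2}$ of their remaining logarithmic distance to constant size. Their sum therefore reaches constant size before $k^*$ components are learned, while each of them is still negligible. They then fit the residual, and training stops. ∎

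### 2.2 Greater depth learns nearly $m/d$ components

**Theorem 2.** *For every $N\ge3$ there is a constant $C_N$ with the following property. Let $\beta\ge C_N\,r\ln(2r)$, let $W^*$ be $(1/\beta)$-separated, and let $0<\alpha=o(d^{-1/2})$. Almost surely, for all large $d$, gradient flow converges to a zero-loss solution with*
$$\|W(\infty)-W^*\|_F\le C_N(\alpha\sqrt d)^N .$$

*Proof sketch (complete proof in Appendix B.2).* On each plateau, noise changes the small eigenvalues by a relative amount $O(\beta^{-1/2})$. These changes cancel like the steps of a random walk. The emergence of a component is a larger disturbance, but different components disturb asymptotically orthogonal subspaces. ∎

### 2.3 The separation

**Corollary 1.** *Fix $N\ge3$ and $a\ge2$. Let $r$ be sufficiently large, let $\sigma_j=r^{-2j}$, and suppose*
$$C_N\,r\ln(2r)\ \le\ \beta\ \le\ \frac{r^2}{3\ln^2(2a)} .$$
*Almost surely, depth $N$ with $\alpha=1/d$ converges with error $O(d^{-N/2})$. On the same data, depth $2$ has error at least $\sigma_r-o(1)$, uniformly over all times and all $\alpha^2\ge d^{-a}$.*

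*Proof.* For large $r$ we have $r^{-2}\le\min\{1/\beta,\ c/(a\sqrt\beta)\}$, $\beta\ge C\ln^2(2a)$ and $k^*\le r$. Apply both theorems. ∎

For large $r$, Theorem 1 also covers all smaller sample sizes down to the roughly $rd$ degrees of freedom of the target. Nuclear norm minimization recovers $W^*$ from $O(rd)$ measurements [3, 18]. So on these instances, depth $2$ with polynomial initialization needs more data than nuclear norm minimization by a factor of order at least $r$.

Theorem 1 also quantifies the remark of [2]. Take the smallest sample size allowed in Theorem 2 and a sufficiently separated target. Depth $2$ then fails unless $\alpha^2\le d^{-a}$ with $a=\exp(\Omega(\sqrt{r/\log r}))$.

The targets are ill-conditioned, and the error $\sigma_r$ is small, although independent of $d$. We make no claim about targets with bounded condition number.

## 3 Dynamical analysis

Write $\rho=y-\mathcal A(W)$, $G=\mathcal A^\dagger\rho$ and $q=1-2/N$. By [1] and [2, Theorem 3], the product stays positive definite, and it and its eigenpairs $(\lambda_i,v_i)$ obey
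$$\dot W=\sum_{j=0}^{N-1}W^{2j/N}\,G\,W^{2(N-1-j)/N},\qquad \dot\lambda_i=N\lambda_i^{1+q}\,v_i^\top Gv_i .\tag{2}$$
Moreover $W^{2/N}=W_NW_N^\top$, so
$$\tfrac{d}{dt}W^{2/N}=GW+WG.\tag{3}$$
The rest of this section is an informal guide to the proofs.

After $k$ components have been learned, $G/\sigma_{k+1}$ is close to a rank-one signal plus a noise matrix $Z_k$. The $Z_k$ are independent Wigner matrices of norm about $2\delta$, where
$$\delta=(2\beta)^{-1/2}.$$
The plateau lasts until the signal has lifted one small eigenvalue to constant size.

At depth $2$, eigenvalues grow exponentially, so the plateau has normalized length $T_k$ of order $\log d$. Meanwhile the small part of each factor is multiplied by $e^{T_kZ_k}$. If the $Z_k$ commuted, the total effect would be $\exp(\sum T_kZ_k)$, and the terms would largely cancel. Instead, the small part aligns with the top of the spectrum of each new $Z_k$ in bounded time. It therefore grows like $\exp(2\delta\sum T_k)$, which ends learning after order $1/\delta$ plateaus.

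At depth $N\ge3$, the exponent $1+q$ in (2) exceeds one. The signal then blows up in bounded time, measured on the time scale of the small eigenvalues. They have no time to align with the noise, and the cancellation survives. Their total relative change is $O(\delta\sqrt r+\delta^2r\log r)$.

## 4 Related work

Recovery by overparameterized depth-$2$ factorization was proved by Li, Ma and Zhang [12] and by Stöger and Soltanolkotabi [21]. Their sample sizes are quadratic in $r$ and polynomial in the condition number. With known rank and spectral initialization, Stöger and Zhu [22] obtained linear dependence on $r$. The picture of training as a passage through the best rank-$k$ fits, which we use, comes from Li, Luo and Lyu [13] and Jin et al. [11]. Counterexamples to norm minimization appear in [13, 17].

The closest results on depth concern the rate at which the implicit bias sets in as $\alpha\to0$. Gissin et al. [8], Woodworth et al. [24] and [13] showed in various models that depth improves this rate. Matt and Stöger [15] found the sharp rates for diagonal networks. Shin and Yun [20] separated depth $2$ from greater depths for block-diagonal observation patterns and a family of structured initializations. These works do not separate depths by the number of Gaussian measurements required. Martin, Biroli and Bach [14] study depth $2$ with rank proportional to $d$, using partly non-rigorous mean-field methods.

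Our proofs borrow strong asymptotic freeness [10, 19], the Fock model of free semicircular variables [23], the path-length argument of lazy training [4, 16], and a dyadic estimate from rough path theory [6].

## 5 Conclusion

Adding a linear layer can reduce the number of measurements required by a factor of order $r/\log r$, without changing the model class or the loss. It would be interesting to extend Theorem 2 to arbitrary spectra and to remove its logarithm. Ranks that grow with $d$, random initialization and matrix completion are also left open.

## Appendix A: Useful lemmas

**Conventions.** By orthogonal invariance we take $W^*=\sum_j\sigma_je_je_j^\top$. Its truncation to $k$ terms is $W_k^*$. We write $\|\cdot\|$ for operator norm and $\|\cdot\|_*$ for nuclear norm.

Constants $c,C$, and those in $O(\cdot)$, depend only on $N$. Constants $K$ may depend on all fixed parameters, but not on $d$ or $t$. The small constant $\varepsilon$ depends only on $N$ and is chosen after all constants $c,C$ below.

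Put $\bar r=k^*$ for Theorem 1. For Theorem 2 put $\bar r=r$ and $\gamma=1/\beta$. By adjusting the constants in the theorems, we may assume that $\gamma\le\delta\le\varepsilon$ and that $\beta/\bar r$ is as large as needed.

### A.1 Gaussian measurements

The following hold almost surely for large $d$. The restricted isometry property [3] gives, for symmetric $B,B'$ of rank at most $10\bar r$,
$$|\langle\mathcal AB,\mathcal AB'\rangle-\langle B,B'\rangle|\le\varepsilon\|B\|_F\|B'\|_F .\tag{4}$$
It also holds with constant $1/2$ up to rank $c\beta$. Splitting an arbitrary symmetric $B$ into spectral blocks of rank one, or of rank $c\beta$, gives
$$|\mathcal AB|\le(1+\varepsilon)\|B\|_*,\qquad\|\mathcal A^\dagger x\|\le(1+\varepsilon)|x|,\qquad|\mathcal AB|\le C(\|B\|_F+\delta\|B\|_*).\tag{5}$$
All $m$ singular values of $\mathcal A$ equal $(1+o(1))\delta\sqrt d$ [5], and $|\mathcal A(I)|\le2\sqrt d$.

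**Lemma 1.** *For $k<\bar r$, let $T_k^*$ be the space of symmetric matrices supported on the first $k$ rows and columns. Let $w_k$ be the component of $\mathcal A(e_{k+1}e_{k+1}^\top)$ orthogonal to $\mathcal A(T_k^*)$, and define $Z_k$ by*
$$\mathcal A^\dagger w_k=|w_k|^2e_{k+1}e_{k+1}^\top+|w_k|Z_k .$$
*Almost surely for large $d$, we have $w_k=\mathcal A(e_{k+1}e_{k+1}^\top)+O(\varepsilon)$, $\|Z_k\|\le2\delta+o(1)$, and $\|\sum_k\tau_kZ_k\|\le C\delta|\tau|$ for all $\tau$.*

*Proof.* The first claim follows from (4). The $w_k$ are orthogonal, since $w_k\in\mathcal A(T^*_{k+1})\ominus\mathcal A(T^*_k)$.

Reveal the vectors $((A_l)_{ij})_{l\le m}$, $i\le j$, in lexicographic order. Then $w_k$ is known after position $(k+1,k+1)$. Entries of $Z_k$ up to that position vanish. Each later entry is the inner product of a fresh Gaussian vector with $w_k/|w_k|$. Thus the $Z_k$ are independent GOE matrices with spectral edge $2\delta$, with $k$ rows and columns and one diagonal entry set to zero. The norm bounds follow from the standard bounds for Gaussian matrices and a finite net over $\tau$. ∎

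**Limits.** Fix a realization for which the almost sure statements of this subsection hold. If a theorem failed for infinitely many $d$, we could choose a nonprincipal ultrafilter containing those $d$. It therefore suffices to argue along an arbitrary such ultrafilter, and in Appendix B limits in $d$ refer to it.

Let $\mathcal H$ and $\mathcal Y$ be the Hilbert space ultraproducts of $\mathbb R^d$ and $\mathbb R^m$. A bounded sequence of matrices defines an operator on $\mathcal H$ whose norm is the limit of the norms. We keep the same symbols for limits. Letting a parameter tend to infinity "slowly" refers to the usual diagonal argument.

For $x\in\mathcal Y$, let $\mathsf V(x)$ be the creation operator on the full Fock space. It is linear in $x$, and $\mathsf V(x)^*\mathsf V(x')=\langle x,x'\rangle I$. Put $\mathsf X(x)=\mathsf V(x)+\mathsf V(x)^*$, and in finite dimension put $X(x)=\mathcal A^\dagger x/\delta$.

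**Lemma 2.** *Almost surely, the following holds for every sequence $F\succeq0$ with $\operatorname{tr}F=1$ and $\|F\|\to0$, which may depend on the data. There are a representation of the operators $\mathsf V(x)$ and a unit vector $\xi$ such that*
$$\lim\operatorname{tr}\big(FX(x_1)\cdots X(x_j)\big)=\langle\xi,\mathsf X(x_1)\cdots\mathsf X(x_j)\xi\rangle$$
*for all $j$ and all $x_1,\dots,x_j\in\mathcal Y$. For $F=I/d$, one may take the vacuum, which satisfies $\mathsf V(x)^*\xi=0$.*

*Proof.* For deterministic orthonormal $x_1,\dots,x_j$, the $X(x_i)$ are independent GOE matrices. For each noncommutative polynomial $\mathsf p$, the norm of $\mathsf p(X)$ converges to $\|\mathsf p(\mathsf X)\|$, and its normalized trace converges to the vacuum expectation [19, 23]. Call a tuple *typical* if its members have norm at most $3$ and both quantities are within a given tolerance of their limits.

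By Gaussian concentration, the Frobenius distance from our tuple to the typical set exceeds $R$ with probability at most $2e^{-cR^2d}$. Orthonormal $j$-tuples in $\mathbb R^m$ have a net of any fixed mesh with $e^{Kd}$ points. Choose the constant $R$ so that a union bound applies. By (5), every orthonormal tuple then gives a typical tuple plus two errors: one arbitrarily small in operator norm, and one of Frobenius norm at most $R$.

The second error changes $\operatorname{tr}(F\mathsf p(X))$ by at most $K\|F\|_F\to0$. Applying this to countably many polynomials and tolerances gives $|\lim\operatorname{tr}(F\mathsf p(X))|\le\|\mathsf p(\mathsf X)\|$. The limit is therefore a state. Extend it to the $C^*$-algebra of the $\mathsf V(x)$ and take the GNS representation. The trace condition gives the last claim. ∎

**Lemma 3.** *Almost surely, there are mutually orthogonal closed subspaces $\mathcal H_1,\dots,\mathcal H_r$ of $\mathcal H$, with $e_j\in\mathcal H_j$, such that $\mathcal A^\dagger\mathcal A(vv^\top)$ preserves every $\mathcal H_i$ whenever $v$ lies in some $\mathcal H_j$.*

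*Proof.* Define *expressions* recursively. Start from $I$ and the $e_je_j^\top$, $j\le r$. Allow products, rational linear combinations, and $\mathcal A^\dagger\mathcal A(\mathsf p\,e_je_j^\top\mathsf p^\top)$ for an expression $\mathsf p$. This class is countable and closed under transposition.

On the set of data where $\|\mathcal A^\dagger x\|\le2|x|$ for all $x$, induction shows that each expression is bounded in operator norm. It is also $K$-Lipschitz with respect to the Euclidean norm of $(A_1,\dots,A_m)$.

Conjugating all $A_l$ by the reflection $e_j\mapsto-e_j$ preserves this set and the law of the data. For $i\ne j$ it reverses the sign of $e_i^\top\mathsf p\,e_j$. Gaussian concentration, applied to an odd Lipschitz extension, gives $e_i^\top\mathsf p\,e_j\to0$ almost surely.

Let $\mathcal H_j$ be the closure of $\{\mathsf p\,e_j\}$. These spaces are orthogonal and invariant under all expressions. The claim follows by continuity in $v$. ∎

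### A.2 The low-rank part

The lemmas in this subsection hold both in finite dimension and for finite-rank operators on $\mathcal H$. For $L,L'\succeq0$ with range projections $\Pi,\Pi'$, the identity $\Pi^\perp L'=\Pi^\perp(L'-L)$ gives
$$\|\Pi^\perp L'\Pi^\perp\|_*\le\|L'-L\|_F^2\,\|L'^+\|,\qquad\|\Pi^\perp\Pi'\|_F\le\|L'-L\|_F\,\|L'^+\|,\tag{6}$$
where $L'^+$ is the pseudoinverse.

Let $\tilde W\succeq0$ have rank $j\le\bar r$ and least positive eigenvalue $\tilde\sigma$. For $\kappa\in(0,1/2]$, its *$\kappa$-basin* consists of the $L\succeq0$ of rank $j$ with $\|L-\tilde W\|_F\le(1-\kappa)\tilde\sigma$. Labels $\tilde y$ are *admissible* if $|\tilde y-\mathcal A\tilde W|\le\varepsilon_\kappa\tilde\sigma$, where $\varepsilon_\kappa$ is sufficiently small and $\varepsilon\le\varepsilon_\kappa$. Constants may depend on $\kappa$, which is $1/2$ except where Lemma 7 supplies another value.

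Let $\hat L(\tilde y)$ minimize $|\tilde y-\mathcal AL|$ over $L\succeq0$ of rank at most $j$. Denote its residual by $\hat\rho(\tilde y)$.

**Lemma 4.** *Let $\tilde y$ be admissible.*

*(i) We have $\|\hat L-\tilde W\|_F\le3|\tilde y-\mathcal A\tilde W|$. For $L$ in the basin, with residual $\rho$ and range projection $\Pi$, put $E=(|\rho|^2-|\hat\rho|^2)^{1/2}$. Then*
$$E=(1\pm\kappa/10)\|L-\hat L\|_F,\qquad|\rho-\hat\rho|\le2E,\qquad cE\le\|(\mathcal A^\dagger\rho)\Pi\|_F\le CE .$$

*(ii) Let $\mathcal P$ project onto $\mathcal A(T)^\perp$, where $T$ is the tangent space to the rank-$j$ matrices at $\hat L(\tilde y)$. If $\tilde y-f$ is also admissible, then $\|\hat L(\tilde y-f)-\hat L(\tilde y)\|_F\le C|f|$ and*
$$\hat\rho(\tilde y-f)=\hat\rho(\tilde y)-\mathcal Pf+O\big((|\hat\rho(\tilde y)|+|f|)\,|f|/\tilde\sigma\big).$$

*Proof.* (i) The first bound follows from optimality and (4). So $\hat L$ has rank $j$, and $\hat G=\mathcal A^\dagger\hat\rho$ vanishes on its range. Also $\|\hat G\|\le2\varepsilon_\kappa\tilde\sigma$.

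With $B=L-\hat L$, we have $E^2=|\mathcal AB|^2-2\langle\hat G,B\rangle$. By (6), $|\langle\hat G,B\rangle|\le2\varepsilon_\kappa\|B\|_F^2/\kappa$. This proves the first two displayed claims.

Again by (6), $\|\Pi^\perp B\Pi^\perp\|_F\le(1-\kappa/2)\|B\|_F$, so $\|B\Pi\|_F\ge\frac12\sqrt\kappa\,\|B\|_F$. By (4) and (6), $(\mathcal A^\dagger\rho)\Pi$ is within $4\varepsilon_\kappa\|B\|_F$ of $-B\Pi$ in Frobenius norm. The last claim follows.

(ii) Apply (i) with labels $\tilde y$ and $L=\hat L(\tilde y-f)$. Here $(\mathcal A^\dagger\rho)\Pi=(\mathcal A^\dagger f)\Pi$, so $\|B\|_F\le C|f|$. The new residual is $\hat\rho'=\hat\rho-f-\mathcal AB$. By (5) and (6), $|\mathcal P\mathcal AB|\le C|f|^2/\tilde\sigma$. Finally, with $\hat\Pi$ the range projection of $\hat L(\tilde y)$,
$$|(I-\mathcal P)\hat\rho'|\le C\|(\mathcal A^\dagger\hat\rho')\hat\Pi\|_F\le C|\hat\rho'|\,\|\Pi^\perp\hat\Pi\|_F\le C|\hat\rho'||f|/\tilde\sigma .$$
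Since $|\hat\rho'|\le|\hat\rho|+|f|$, this proves (ii). ∎

The true labels $y$ are admissible for each $W_k^*$ with $1\le k\le\bar r$. Let $L_k$ be the best rank-$k$ fit, with range projection $\Pi_k$, residual $\rho_k$ and projection $\mathcal P_k$ as in (ii). Set $L_0=0$ and $\mathcal P_0=I$. Put $G_k=\mathcal A^\dagger\rho_k$ and, for $k<\bar r$, $n_k=\rho_k/|\rho_k|$.

Applying (ii) at the labels $\mathcal AW_k^*$ gives
$$\rho_k=\sigma_{k+1}\big(w_k+O(\gamma)\big),\qquad G_k=\sigma_{k+1}\big(|w_k|^2e_{k+1}e_{k+1}^\top+|w_k|Z_k+O(\gamma)\big).\tag{7}$$
So $G_k$ has top eigenvalue $(1+O(\varepsilon))\sigma_{k+1}$, with unit eigenvector $u_k=e_{k+1}+O(\delta)$. By interlacing, its other eigenvalues have modulus at most $(2\delta+C\gamma)|\rho_k|$. Writing $\rho_k=\rho_{k+1}+\mathcal A(L_{k+1}-L_k)$ and using (6) also gives
$$\mathcal P_{k+1}n_k=O(\gamma),\qquad\langle n_k,n_{k+1}\rangle=O(\gamma).\tag{8}$$

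Now let $W\succeq0$ follow (2), with $\lambda_{j+1}\le\lambda_j/2$. Let $\Pi$ project onto its top $j$ eigenvectors, and put
$$L=W\Pi,\qquad S=W-L,\qquad\Omega=[\dot\Pi,\Pi].$$
In the eigenbasis, $\dot\Pi$ is off-diagonal with entries $c_{il}G_{il}$ for $i\le j<l$. First-order perturbation theory gives
$$c_{il}=\frac{\lambda_i+\lambda_l}{\lambda_i^{2/N}-\lambda_l^{2/N}}\in[\lambda_i^q,C\lambda_i^q],\qquad\dot\Pi=[\Omega,\Pi],\qquad\dot S=\Pi^\perp\dot W\Pi^\perp+[\Omega,S].\tag{9}$$

**Lemma 5.** *Suppose $G=\mathcal A^\dagger(\tilde y-\mathcal AL)$, where $\tilde y(t)$ is locally Lipschitz and admissible, and $L(t)$ lies in the basin. Then, almost everywhere,*
$$\dot E\le-c\tilde\sigma^{1+q}E-c\tilde\sigma\|\dot\Pi\|_F+C|\dot{\tilde y}|.$$

*Proof.* We have $E\dot E=-D+\langle\rho-\hat\rho,\dot{\tilde y}\rangle$, where $D=\langle G,\dot L\rangle$. By (2) and (9),
$$D\ge\lambda_j^{1+q}\|G\Pi\|_F^2\qquad\text{and}\qquad D\ge c\lambda_j^{1-q}\|\dot\Pi\|_F^2 .$$
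Combine the first bound, the geometric mean of the two bounds, and Lemma 4(i). ∎

For the actual flow take $j=k$ and $\tilde y=y-\mathcal AS$. Hölder's inequality gives $\|\dot S\|_*\le C|\rho|\operatorname{tr}S^{1+q}+C\|\dot\Pi\|\operatorname{tr}S$. Hence, while $E+\operatorname{tr}S\le c\sigma_k$,
$$\dot E\le-c\sigma_k^{1+q}E-c\sigma_k\|\dot\Pi\|_F+C|\rho|\operatorname{tr}S^{1+q},\tag{10}$$
$$\|L-L_k\|_F+|\rho-\rho_k|+\sigma_k\|\Pi-\Pi_k\|_F\le C(E+\operatorname{tr}S).\tag{11}$$
For $k=0$ we have $L=\Pi=0$ and $E=0$.

From now on, with $j=k$, write $\sigma=\sigma_{k+1}$. Let $(s,v)$ be the $(k+1)$-st eigenpair of $W$, and put $\psi=|v-u_k|$, choosing the sign of $v$ to minimize it.

**Lemma 6.** *Suppose $2\lambda_{k+2}\le s\le\lambda_k/2$ and $\psi\le1/4$. For $b\in[1/200,1]$, put $\Delta=\|G-bG_k\|+\sigma\|\Pi-\Pi_k\|$. Then*
$$\dot\psi\le-s^q(c\sigma\psi-C\Delta)+\|\Omega\|,\qquad|\dot v|\le Cs^q(\sigma\psi+\Delta)+\|\Omega\| .$$
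*If $\Delta\le c\sigma$, then also $\dot s\ge c\sigma s^{1+q}$.*

*Proof.* We have $\dot v=\Omega v+JGv$. Here $J$ vanishes on the top $k+1$ eigenvectors and lies between $s^q$ and $Cs^q$ on their complement. Also
$$Gv=b\lambda_1(G_k)\langle u_k,v\rangle u_k+O(\delta\sigma\psi+\Delta).$$
The vector $u'=u_k-\langle u_k,v\rangle v$ has length comparable to $\psi$. It satisfies $Ju_k=Ju'$ and $u'^\top Ju'\ge s^q|u'|(|u'|-\|\Pi-\Pi_k\|)$. Substitute these into $\psi\dot\psi=-\langle u_k,\dot v\rangle$, using $|\langle u_k,\Omega v\rangle|\le\psi\|\Omega\|$. The same formulas bound $|\dot v|$. The last claim follows from (2). ∎

**Lemma 7.** *For every sufficiently small constant $\kappa_0$ there is $\kappa>0$ with the following property. Let $M(t)=L+svv^\top$ have rank $k+1$ and follow (2) with $G=\mathcal A^\dagger(\tilde y(t)-\mathcal AM)$. Suppose that at some time $s=\kappa_0\sigma$, $\psi\le1/4$, the error $E$ of $L$ is $O(\varepsilon\sigma)$, and*
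$$\tilde y=\mathcal A\tilde W+O(\varepsilon\sigma),\qquad\tilde W=W_k^*+\tilde\sigma e_{k+1}e_{k+1}^\top,\qquad\sigma/200\le\tilde\sigma\le2\sigma .$$
*As long as the subsequent path of $\tilde y$ has length $O(\varepsilon\sigma)$, the operator $M$ stays in the $\kappa$-basin of $\tilde W$, and Lemma 5 applies to it with $j=k+1$.*

*Proof.* Apply Lemma 4(i) at the point $W_k^*$, with labels $\tilde y-s\mathcal A(vv^\top)$. By (4), the best rank-$k$ fit is within $C(s+\varepsilon\sigma)$ of $W_k^*$. The same then holds for $M$. Since $e_{k+1}^\top Me_{k+1}\ge s/2$,
$$\|M-\tilde W\|_F^2\le\tilde\sigma^2-\tilde\sigma s+C(s+\varepsilon\sigma)^2\le(1-3\kappa)^2\tilde\sigma^2$$
for a suitable $\kappa$. By Lemma 5, the error of $M$ can subsequently increase by only $O(\varepsilon\sigma)$. By Lemma 4(i), $M$ cannot reach the boundary of the basin. ∎

The next lemma is the standard argument of [4, 16].

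**Lemma 8.** *Suppose a curve $\Theta(t)$ satisfies $-|\rho|\frac d{dt}|\rho|\ge\|\dot\Theta\|^2$. Suppose also that $\|\dot\Theta\|\ge\vartheta|\rho|$ within distance $R$ of $\Theta(0)$. If $|\rho(0)|<\vartheta R$, then the curve has length at most $|\rho(0)|/\vartheta$, and $\rho\to0$.*

*Proof.* Inside the ball, $-\frac d{dt}|\rho|\ge\vartheta\|\dot\Theta\|\ge\vartheta^2|\rho|$. Integrating shows that the curve never leaves it. ∎

### A.3 Alignment with the spectral edge

Work in any representation of the $\mathsf V(x)$. For a unit vector $n\in\mathcal Y$ and $\xi\ne0$, define the *defect*
$$\chi_n(\xi)=\frac{\|\mathsf V(n)\xi-\xi\|}{\|\xi\|}=\Big(2-\frac{\langle\xi,\mathsf X(n)\xi\rangle}{\|\xi\|^2}\Big)^{1/2}.$$
For unit $x$ and $\xi$ we have $\|\mathsf V(x)^*\xi-\langle x,n\rangle\xi\|\le\chi_n$. Hence
$$\langle\xi,\mathsf X(x)\xi\rangle=2\langle x,n\rangle+O(\chi_n),\qquad\|\mathsf X(x)\xi\|^2=1+3\langle x,n\rangle^2+O(\chi_n).\tag{12}$$
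Along $\dot\xi=\mathsf X(x(t))\xi$,
$$\dot\chi_n\le C\operatorname{dist}(x(t),\mathbb R_+n).\tag{13}$$
Indeed, a nonnegative multiple of $n$ decreases $\chi_n^2$ at a rate proportional to the variance of $\mathsf X(n)$. This variance is at most $4\chi_n^2$, so Cauchy–Schwarz bounds the contribution of the rest of $x(t)$.

**Lemma 9.** *Let $n,n'$ be unit vectors with $|\langle n,n'\rangle|\le1/2$. Let $g,g'>0$ and $\omega\ge10\max(g,g')$. Suppose $\xi\neq0$ solves $\dot\xi=\mathsf X(x(t))\xi$ on $\mathbb R$, where*
$$|x(-t)-gn|+|x(t)-g'n'|\le Ke^{-\omega t}\qquad(t\ge0).$$
*If $\chi_n(\xi(t))\to0$ as $t\to-\infty$, then $\chi_{n'}(\xi(t))\to0$ as $t\to\infty$.*

*Proof.* Let $\Phi$ be the propagator, and put
$$B_T^-=\Phi(0,-T)e^{-Tg\mathsf X(n)},\qquad B_T^+=e^{-Tg'\mathsf X(n')}\Phi(T,0).$$
Replace $\mathsf X$ by $w\mathsf X$, for complex $|w|\le2$. The equations for $B_T^\pm$ then have generators of norm at most $Ke^{(8\max(g,g')-\omega)T}$, which is integrable. So $B_T^\pm$ converge to invertible limits $B^\pm$, analytic in $w$. Cauchy's estimate gives $B^+B^-=\sum_jB^{(j)}$ at $w=1$, with $\|B^{(j)}\|\le K2^{-j}$. Each $B^{(j)}$ lies in the closed span of products of $j$ operators $\mathsf X(x)$.

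The vectors $e^{Tg\mathsf X(n)}\xi(-T)=(B_T^-)^{-1}\xi(0)$ converge to some $\Xi\ne0$. Their defects tend to zero by (13), so $\mathsf V(n)\Xi=\Xi$. Consequently $B^{(j)}\Xi$ lies in the closed span of the vectors $\mathsf V(x_1)\cdots\mathsf V(x_j)\Xi$.

Write $V=\mathsf V(n')$. Then $V^{*j}$ maps this span to multiples of $\Xi$, and $V^*\Xi=\langle n',n\rangle\Xi$. Thus $\xi'=B^+B^-\Xi$ satisfies $\|V^{*i}\xi'\|\le K(i+2)2^{-i}$.

It follows that $\xi'=\sum_iV^i\xi_i$, with $\xi_i\in\ker V^*$ decaying exponentially. Let $U_i$ be the Chebyshev polynomials of the second kind. The spectral measure of $V+V^*$ at $\xi'$ has density $\|\sum_iU_i(\lambda/2)\xi_i\|^2$ relative to the semicircle law. This density is analytic and not identically zero, so the support contains $2$. Hence $\chi_{n'}(e^{Tg'\mathsf X(n')}\xi')\to0$.

Finally, $\xi(T)=e^{Tg'\mathsf X(n')}B_T^+\xi(0)$ and $\|B_T^+\xi(0)-\xi'\|\le Ke^{-6g'T}$. This error is negligible because $\|\mathsf X(n')\|\le2$. ∎

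## Appendix B: Deferred proofs

### B.1 Proof of Theorem 1

Here $q=0$ and $W=UU^\top$, where $U=W_2=W_1^\top$ obeys $\dot U=GU$. Lemma 8 and (5) give the following criterion.

> **(Stop)** Suppose that at some time $\|(\mathcal A^\dagger x)U\|_F\ge\vartheta|x|$ for all $x$, and $|\rho|<\vartheta^2/8$. Then the loss tends to zero, and $U$ subsequently travels at most $2|\rho|/\vartheta$ in Frobenius norm.

Fix any sequence $\alpha^2\ge d^{-a}$.

Suppose first that $d\alpha^2\to\infty$. Then (Stop) applies at time zero with $\vartheta=\alpha\delta\sqrt d/2$, since $|\rho(0)|\le K+2\alpha^2\sqrt d$. So $U$ travels at most $K\alpha+o(1)$. If $\alpha\to0$, then $\sup_t\|W\|\to0$. Otherwise $\inf_t\|W\|_F\to\infty$. The theorem holds in both cases.

Assume henceforth that $d\alpha^2$ is bounded. We show that the loss tends to zero and that $\sup_t\lambda_{k^*}(W(t))=o(1)$. Weyl's inequality then proves the theorem.

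**Step 1: the bulk.** For a fixed $j$, let the *bulk* be $W$ with its top $j$ eigenvalues removed, and let $z$ be its trace. Suppose that
$$\|G\|\le K,\qquad\lambda_{j+1}(W)\le\theta(t)\le d^{-1/4}z,\qquad|\dot\theta|\le K\theta .$$
Put $\bar\theta=d^{1/8}\theta$ and $F=(W^{-1}+\bar\theta^{-1}I)^{-1}$. Differentiation gives
$$\dot F=GF+FG-2FGF/\bar\theta+F^2\dot{\bar\theta}/\bar\theta^2 .$$
Since $\operatorname{tr}F^2/\bar\theta\le j\bar\theta+z\theta/\bar\theta$, we obtain
$$\|F-\text{bulk}\|_*+\|\dot F-GF-FG\|_*\le Kd^{-1/8}z.\tag{14}$$

Now take as origin a time at which $|\rho|$ and $z$ are bounded and $\lambda_{j+1}\le d^{-1/3}z$. Eigenvalues change by bounded factors in bounded time, so (14) holds on bounded intervals. Apply Lemma 2 at the origin and expand the propagator in its Dyson series. As $d\to\infty$ we obtain the *limit system*
$$\begin{gathered}\dot M=GM+MG,\qquad\dot\xi=\delta\mathsf X(\rho)\xi,\qquad G=\mathcal A^\dagger\rho,\\ \rho=y-\mathcal AM-\mu,\qquad\langle\mu,x\rangle=\zeta\,\frac{\langle\xi,\mathsf X(x)\xi\rangle}{\|\xi\|^2}.\end{gathered}\tag{15}$$
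Here $M=\lim W$ has rank at most $j$, the vector $\xi$ represents the normalized bulk, and $\zeta=\delta\lim z$. Either $\zeta\equiv0$, or we may normalize $\xi$ so that $\zeta=\delta\|\xi\|^2$. In both cases
$$|\mu|\le2\zeta,\qquad|\dot\mu|\le8\delta\zeta|\rho|,\qquad\dot\zeta=2\delta\langle\mu,\rho\rangle.\tag{16}$$

**Step 2: a plateau.** Write $W=L+S$ with $L$ of rank $k$. Say that *stage $k$ is reached* if there is a time $t_k$ such that $\lambda_{k+1}(W)=o(1)$ throughout $[0,t_k]$, and at $t_k$:

- $\|L-L_k\|_F=o(1)$ and $\operatorname{tr}S=o(1)$;
- $\operatorname{tr}(SX(n_k))/\operatorname{tr}S\to2$;
- $\operatorname{tr}S=d^{-\pi_k+o(1)}$, with $0\le\pi_k\le\pi_0\le a-1$;
- $\operatorname{tr}S/\|S\|\ge d^{\,1-(\pi_0-\pi_k)/(2a)-o(1)}$.

The last ratio is at least $d^{1/2}$.

If $d\alpha^2\to0$, stage $0$ is reached. Indeed, (15) then holds from time zero with $M=0$, $\rho=y$ and $\xi(0)$ the vacuum. The spectral measure of $\mathsf X(n_0)$ at the vacuum is semicircular, so $\chi_{n_0}(\xi(t))\to0$. Let $t_0\to\infty$ slowly. The case $\lim d\alpha^2>0$ is treated at the end of Step 4.

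Suppose stage $k\le k^*-2$ is reached. Choose $\varepsilon_1>0$ small, depending on all fixed parameters. Let $t'$ be the first time after $t_k$ at which $\operatorname{tr}S=\varepsilon_1$. By (9)–(11), on $[t_k,t']$ we have
$$\dot S=HS+SH^\top,\qquad H=\Pi^\perp G\Pi^\perp+\Omega,\qquad\|H-G_k\|\le K\varepsilon_1 .$$

We use the usual cone argument for an exponential dichotomy [7]. Because $G_k$ has a spectral gap, a cone of aperture $K\varepsilon_1$ about $u_k$ is forward invariant for $\dot x=Hx$. A cone of the same aperture about $u_k^\perp$ is backward invariant. Split the initial space into $\mathbb Ru_k$ and the preimage of $u_k^\perp$ under the propagator. This writes the propagator as the sum of two maps. The first has rank one and range within $K\varepsilon_1$ of $u_k$. The second has norm at most $Ke^{(2\delta+C\gamma)|\rho_k|(t-t_k)}$. Put
$$\theta(t)=K\|S(t_k)\|\,e^{2(2\delta+C\gamma)|\rho_k|(t-t_k)} .$$
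It follows that
$$\lambda_{k+2}(W)\le\theta,\qquad s\psi^2\le K(\varepsilon_1^2s+\theta),\qquad s\,v^\top Gv\ge c\sigma s-K\theta.\tag{17}$$

Use Step 1 with $j=k+1$, so that $\operatorname{tr}S=s+z$. Put $h=\operatorname{tr}(FX(n_k))/\operatorname{tr}F$. We claim that $h\ge1$ and $\theta\le d^{-1/4}z$ up to time $t'$.

While these hold, (17) gives $\frac d{dt}\operatorname{tr}S=2\operatorname{tr}(SG)\ge\operatorname{tr}S/K$. So the elapsed time is at most $K\log d$, and (10)–(11) give
$$\int_{t_k}^t\|G-G_k\|\le K\operatorname{tr}S(t)+o(1).$$
The matrix $G_k=\delta|\rho_k|X(n_k)$ contributes a nonnegative variance to $\dot h$. By (14), therefore, $\dot h\ge-K\|G-G_k\|-Kd^{-1/8}$. For small $\varepsilon_1$ we get
$$h\ge2-K\operatorname{tr}S-o(1),\qquad\tfrac d{dt}\log\operatorname{tr}F\ge(4\delta-\gamma)|\rho_k|.\tag{18}$$
Since $\gamma\le c\delta/a$, this implies
$$\tfrac d{dt}\log\theta\le\big(1+\tfrac1{2a}\big)\tfrac d{dt}\log\operatorname{tr}F.\tag{19}$$
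Hence $z/\theta\ge d^{1/2-o(1)}$. The claim follows by continuity, and $t'$ is finite.

Take $t'$ as origin in (15). Since $t'-t_k\to\infty$, the limit is defined on all of $\mathbb R$. Write $M=L+svv^\top$. As $t\to-\infty$, the quantities $s$, $\zeta$, $E$ and $\chi_{n_k}$ tend to zero, and $\rho\to\rho_k$. If $s\not\equiv0$, then $\psi\le K\varepsilon_1$ for $t\le0$, by (17).

**Step 3: the case $\zeta\equiv0$.** Now $s>0$. While $s\le\kappa_0\sigma$, the bounds (10)–(11) and Lemma 6 keep $\psi$ small and give
$$\dot s\ge c\sigma s,\qquad E\le C\gamma s,\qquad|\rho-\rho_k|\le Cs .$$
When $s=\kappa_0\sigma$, Lemma 7 applies with $\tilde W=W_{k+1}^*$. Thus $M\to L_{k+1}$ at exponential rate at least $c\sigma$.

The residual converges at rate at least $c\sigma$ in both time directions, and $\delta$ is small. By (8), Lemma 9 applies and gives $\chi_{n_{k+1}}\to0$. Let $t_{k+1}-t'\to\infty$ slowly. Together with (19), this shows that stage $k+1$ is reached.

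During the plateau, $\|S\|$ grew from at most $d^{-\pi_k-1/2+o(1)}$ to constant size, at rate at most $3|\rho_k|$. By (18), the bulk trace grew at rate at least $3\delta|\rho_k|$. Hence
$$\pi_{k+1}+\tfrac12\le(1-\delta)\big(\pi_k+\tfrac12\big).$$
Since $\pi_k\ge0$, stage $k$ can be reached in this way only if $k\le\delta^{-1}\ln(2a)$. So for some $k\le k^*-2$ we must have $\zeta>0$.

**Step 4: the case $\zeta>0$.** Call $\xi$ *nondegenerate* if $\|\mathsf X(x)\xi\|\ge\frac12|x|\|\xi\|$ for all $x$. It suffices to find a time at which
$$\xi\text{ is nondegenerate and }|\rho|\le\zeta/40.\tag{20}$$
Indeed, Lemma 8 then applies to $\Theta=\xi$, with $R=\|\xi\|/8$ and $\vartheta=\delta\|\xi\|/4$. So $\rho\to0$, while $\|\mathsf X(x)\xi\|/|x|$ stays bounded below. At a large fixed time, (Stop) therefore applies in finite dimension, with arbitrarily small remaining path length. This gives zero loss and $\sup_t\lambda_{k+2}(W(t))=o(1)$, as required.

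Suppose that (20) never holds. Then $\zeta\le40|\rho|$ whenever $\xi$ is nondegenerate. We follow the limit system through three periods and reach a contradiction.

*(a) While $s\le\kappa_0\sigma$.* Write $\chi=\chi_{n_k}$. Work as long as $\chi$, $\psi$, $E/\sigma$ and the angle between $\rho$ and $n_k$ are below a small constant. This holds near $t=-\infty$, and $\xi$ is then nondegenerate by (12).

The labels seen by $L$ are $y-f$, with $f=\mu+s\mathcal A(vv^\top)$. Optimality of $L_k$ gives $|\rho|+|f|\ge|\rho_k|$. Since the loss decreases,
$$\sigma/110\le|\rho|\le2\sigma,\qquad\zeta\le C\sigma .$$
By (2), (12) and (16), we have $\dot s\ge c\sigma s$ and $\dot\zeta\ge c\delta\sigma\zeta$. Therefore
$$\int s\,dt\le C,\qquad\int\delta\zeta\,dt\le C .$$
Also $|\dot f|\le C\sigma(s+\delta\zeta)+Cs\|\dot\Pi\|$, so Lemma 5 gives $E\le C\gamma(s+\zeta)$. Lemma 4(ii) and (12) now yield
$$\rho=(|\rho_k|-2\zeta)\,n_k+O\big(s+\zeta(\chi+\varepsilon)\big).\tag{21}$$
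By (13), $\dot\chi\le C\delta(s+\zeta(\chi+\varepsilon))$. Grönwall's inequality gives $\chi\le C\varepsilon$. Then (21) and Lemma 6 bound the angle and $\psi$ by $C(\kappa_0+\varepsilon)$. For small $\kappa_0$, all the assumed bounds therefore persist.

Since $\zeta$ grows exponentially and is bounded, this period must end. So $s=\kappa_0\sigma$ at some time $t_b$.

*(b) Learning component $k+1$.* At $t_b$, Lemma 7 applies with $\tilde y=y-\mu$ and $\tilde\sigma=|\rho_k|-2\zeta(t_b)$. Work as long as $\int_{t_b}^t|\rho|\le\Lambda$, where $\Lambda$ is a large constant. Then $\xi$ changes by a relative amount $O(\delta\Lambda)$. It remains nondegenerate, and the labels travel $O(\delta\Lambda\sigma)$. Let $E$ now denote the error of $M$ at rank $k+1$. Lemma 5 gives
$$E\le C\sigma e^{-c\sigma(t-t_b)}+C\delta\zeta .$$

We claim that $|\hat\rho(y-\mu)|\le|\rho_{k+1}|+C\sqrt\varepsilon\,\zeta$. If $\zeta\ge\sqrt\varepsilon\,\sigma$, this follows from $|\hat\rho|\le C\varepsilon\sigma$. Otherwise Lemma 4(ii) applies at $y$, and (8) and (12) give $\hat\rho=\rho_{k+1}+O(\sqrt\varepsilon\,\zeta)$.

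Using $\zeta\le40|\rho|$, we conclude that
$$|\rho|\le2|\rho_{k+1}|+C\sigma e^{-c\sigma(t-t_b)} .$$
Put $\sigma'=\sigma_{k+2}$, and define $t_c$ by $\sigma e^{-c\sigma(t_c-t_b)}=\gamma\sigma'$. The last bound integrates over $[t_b,t_c]$ to a constant independent of $\Lambda$. Choosing $\Lambda$ larger, we reach $t_c$. At that time
$$\chi_{n_k}\le C\varepsilon,\qquad\zeta\le C\sigma',\qquad E\le C\varepsilon\sigma',\qquad\rho=\rho_{k+1}+O(\sqrt\varepsilon\,\sigma').$$

*(c) The next plateau.* Put $n=n_{k+1}$. By (8), there is a unit vector $n^-\perp n$ within $O(\varepsilon)$ of $n_k$. While $\xi$ is nondegenerate, the argument in (a) gives $c\sigma'\le|\rho|\le2\sigma'$ and $\zeta\le C\sigma'$. Lemmas 4 and 5 give
$$\rho=\rho_{k+1}-\mathcal P_{k+1}\mu+O\Big(\varepsilon\sup_{[t_c,t]}\zeta+\varepsilon\sigma'e^{-c\sigma(t-t_c)}\Big).\tag{22}$$
In the time $\tau=\delta\int_{t_c}^t|\rho|$, we have $d\xi/d\tau=\mathsf X(\rho/|\rho|)\xi$.

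First consider an ideal solution. Let $\Xi$ be a unit vector, in some representation, with $\mathsf V(x)^*\Xi=\langle x,n^-\rangle\Xi$ for all $x$ (a Cuntz state). Put
$$\xi^\circ=e^{\tau\mathsf X(n)}\Xi=\sum_{j\ge0}c_j\mathsf V(n)^j\Xi,\qquad c_j\ge0 .$$
The vectors $\mathsf V(n)^j\Xi$ are orthonormal. We need three properties.

- The vector $\mu$ associated with $\xi^\circ$ lies in $\operatorname{span}(n,n^-)$, since $\mathsf V(x)^*\xi^\circ=0$ for $x$ orthogonal to that span.
- The spectral measure of $\mathsf X(n)$ at $\Xi$ is semicircular. So $\|\xi^\circ\|$ is nondecreasing, and $\chi_n(\xi^\circ)\to0$ as $\tau\to\infty$.
- For unit $x$ we have $\|\mathsf X(x)\xi^\circ\|\ge\frac34\|\xi^\circ\|$. Indeed, with $x_1=\langle x,n\rangle$ and $x_0=\langle x,n^-\rangle$,
$$\langle\mathsf V(x)\xi^\circ,\mathsf X(x)\xi^\circ\rangle=\|\xi^\circ\|^2+x_1^2\sum_jc_jc_{j+2}+x_0x_1c_0c_1+x_0^2c_0^2\ge\tfrac34\|\xi^\circ\|^2 .$$

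Fix a large constant $\tau_0$, and let $\xi_c=\xi(t_c)$. After normalization, $\xi_c$ satisfies the relations defining $\Xi$ up to $O(\varepsilon)$. Expand the exponential and move all annihilation operators to the right. For $\tau\le\tau_0$, this shows that the normalized first and second moments of $e^{\tau\mathsf X(n)}\xi_c$ are within $C(\tau_0)\varepsilon$ of those of $\xi^\circ$.

Put $D=\|\xi-e^{\tau\mathsf X(n)}\xi_c\|/\|\xi_c\|$. While $D$ is small, $\xi$ is nondegenerate and
$$\operatorname{dist}\big(\mu,\operatorname{span}(n,n^-)\big)\le C(\tau_0)(D+\varepsilon)\zeta .$$
By (8), (22) and continuity of $\rho$, we get $|\rho/|\rho|-n|\le C(\tau_0)(D+\varepsilon)$. Hence $dD/d\tau\le C(\tau_0)(D+\varepsilon)$, and so $D\le C(\tau_0)\varepsilon$ up to $\tau_0$.

Choosing first $\tau_0$ and then $\varepsilon$, we can make the defect $\chi_0=\chi_n(\xi)$ at $\tau_0$ as small as we wish. From then on the argument of (a) applies, with $s=0$ and with (22) in place of (21). The running supremum in (22) is at most $2\zeta$, and the exponential term contributes $O(\varepsilon)$ after integration. Thus $\chi_n\le C(\chi_0+\varepsilon)$ forever, with $C$ independent of $\tau_0$. So $\xi$ stays nondegenerate and $\zeta$ grows exponentially. This contradicts $\zeta\le C\sigma'$.

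Finally, suppose $\lim d\alpha^2\in(0,\infty)$. Then (15) holds from time zero with $M=0$ and $\xi(0)$ a multiple of the vacuum. Part (c) applies directly, with $n=n_0$, $n^-=0$, $\sigma'=\sigma_1$ and $\rho=y-\mu$. So (20) holds at some time in this case too. ∎

### B.2 Proof of Theorem 2

Put $\nu=N/2$. Let $\mathcal H_0$ be the orthogonal complement of the spaces in Lemma 3. Call an operator *block diagonal* if it preserves $\mathcal H_0,\dots,\mathcal H_r$. Call a rank-$j$ operator *aligned* if it equals $\sum_{i\le j}x_ix_i^\top$ with $x_i\in\mathcal H_i$.

By Lemma 3, $G$ is block diagonal at an aligned operator. The rank-$j$ flow (2) with labels $y$ therefore preserves alignment.

Let $\eta$ be a small constant depending on $N$. We prove by induction on $k\le r$ that $L_k$ is aligned, and that there is a time $t_k$ at which
$$\|L-L_k\|_F=o(1),\qquad Y_k:=\lim\big(S^{2/N}/\alpha^2+\Pi\big)\text{ is block diagonal},\qquad\|Y_k-I\|\le\eta.\tag{23}$$
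For $k=0$ take $t_0=0$. Assume (23) up to some $k<r$, and put $\Gamma_k=G_k/\sigma$. This operator is block diagonal. By (7), $u_k\in\mathcal H_{k+1}$, and $\Gamma_k$ has norm $O(\delta)$ on $u_k^\perp$.

**Step 1: the plateau.** Let $Y=S^{2/N}/\alpha^2+\Pi$ and $\tau=\alpha^{N-2}\sigma(t-t_k)$. While $\tau$ and $\|Y\|$ are bounded, both $\operatorname{tr}S$ and $\int\operatorname{tr}S^{1+q}\,dt$ are at most $Kd\alpha^N=o(1)$. By (10)–(11), the quantities $E$, $\|G-G_k\|$ and $\int\|\Omega\|$ are $o(1)$. By (3), $Y$ converges to the solution of
$$dY/d\tau=Y^\nu\Gamma_k+\Gamma_kY^\nu,\qquad Y(0)=Y_k,\tag{24}$$
up to any time before blow-up. On each $\mathcal H_i$ with $i\ne k+1$, this solution moves by $O(\delta)$ in bounded time.

On $\mathcal H_{k+1}$, let $\eta'=\|(Y_k-I)|_{\mathcal H_{k+1}}\|+\delta$ and $g=\lambda_1(\Gamma_k)$. If $Y_k$ were $I$ and $\Gamma_k$ were $gu_ku_k^\top$, the solution would be $I+(p-1)u_ku_k^\top$, with $dp/d\tau=2gp^\nu$. The true solution stays within $C\eta'$ of this one until $p=8$.

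From then on let $(p,v)$ be the top eigenpair of the true solution. The computation in Lemma 6, with $\Delta=0$ and $\Omega=0$, gives
$$cp^\nu\le dp/d\tau\le Cp^\nu,\qquad d\psi/d\tau\le-cp^{\nu-1}\psi,\qquad|dv/d\tau|\le Cp^{\nu-1}\psi .$$
Since $\nu>1$, $p$ blows up at a time $\tau_k\le C$. Moreover $v\to u_k$ along a path of finite length.

The compression of $\Gamma_k$ to $v^\perp$ has norm $O(\delta+\psi^2)$. So the rest of the spectrum in $\mathcal H_{k+1}$ stays within $C\eta'$ of $1$, which maintains the gap needed above. By (9), $Y-(p-1)vv^\top$ converges at $\tau_k$ to a block diagonal operator $Y^+$.

**Step 2: growth to constant size.** Return to finite $d$. Fix a large $p_0$, and follow the flow from $p=p_0$ until $s=\kappa_0\sigma$. Let $\psi_0$ be the value of $\psi$ at $p=p_0$ in (24), so that $\psi_0\to0$ as $p_0\to\infty$.

Work as long as $\psi$ and $E/\sigma$ are small and the eigenvalues of $Y$ other than $p$ lie in $[1/2,2]$. By (11) and Lemma 6, $\dot s\ge c\sigma s^{1+q}$. The elapsed time in $\tau$ is thus $O(p_0^{1-\nu})$, and those eigenvalues move by $O(p_0^{1-\nu})$.

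Since $s$ increases, (10) and (11) give, with $b=1$ in Lemma 6,
$$E\le C\gamma s+o(1),\qquad\int\|\Omega\|+\int s^q\Delta\le Cs/\sigma+o(1).$$
Here the eigenvalues below $s$ contribute at most $Kd\alpha^N\ln(1/\alpha)=o(1)$ to the last integral. Lemma 6 then gives
$$\psi+\int|\dot v|\le C(\psi_0+s/\sigma)+o(1).\tag{25}$$
For small $\kappa_0$ and large $p_0$, the assumed bounds persist.

Take the time at which $s=\kappa_0\sigma$ as origin, and let $d\to\infty$. We obtain a rank-$(k+1)$ solution $M(t)=L+svv^\top$ of (2) on $\mathbb R$, with labels $y$. It does not depend on $p_0$. As $t\to-\infty$, we have $s\to0$, $\|L-L_k\|_F\le Cs$ and $\psi\to0$.

By Lemmas 7 and 5, $M\to L_{k+1}$ as $t\to\infty$, and its range projection has finite path length. By Lemma 4(i), $|Gv|\le C\sigma e^{-c\sigma^{1+q}t}$ for $t\ge0$. Hence
$$\int_0^\infty\|\Pi^\perp\dot M\Pi^\perp\|_*\le C\int_0^\infty s^{1+q}|Gv|\le C\sigma .$$
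Apply Lemma 5 at rank $k$, using this bound for $t\ge0$ and (10) for $t\le0$. We obtain
$$\int_{\mathbb R}\|\dot\Pi\|_F\le C\gamma.\tag{26}$$

**Step 3: $M(t)$ is aligned.** Near $L_k$, use as coordinate the tangent component $x$ of $L-L_k$. Then $L$ is aligned exactly when $x$ lies in the subspace $T^\circ$ of block diagonal tangent vectors. Write
$$\dot x=-\mathcal Bx+R(x,s,v),$$
where $-\mathcal B$ is the linearization of the rank-$k$ flow at $L_k$. That flow is a Riemannian gradient flow, and $L_k$ is a nondegenerate minimum by Lemma 4(i). So $\mathcal B$ is self-adjoint and bounded below in the metric at $L_k$. It preserves $T^\circ$, and hence the orthogonal complement of $T^\circ$.

Let $D_1=\operatorname{dist}(x,T^\circ)$ in this metric, and let $D_2=\operatorname{dist}(v,\mathcal H_{k+1})$. Compare $(x,s,v)$ with the aligned point obtained by projecting $x$, and by projecting and normalizing $v$. At the aligned point, the velocity is tangent to the set of aligned operators.

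By (9), $R$ has three parts:

- the nonlinear terms of the rank-$k$ flow;
- the effect of the term $-s\mathcal A^\dagger\mathcal A(vv^\top)$ in $G$;
- a coupling term linear in $\Pi Gvv^\top$, with a coefficient that is smooth in $L$ and of size $Ks^{2/N}$.

At both points, $|x|+\|\Pi G\|_F\le Ks$. So as $s\to0$, the two values of $R$ differ by at most $o(1)D_1+KsD_2$.

The equation for $v$ is
$$\dot v=s^q(I-\Pi-vv^\top)Gv-\sum_{i\le k}c_{i,k+1}v_iv_i^\top Gv .$$
The last term differs between the two points by at most $K(D_1+sD_2)$. In directions orthogonal to $\mathcal H_{k+1}$, the derivative of the first term in $v$ is $s^q(G_k-\lambda_1(G_k)+o(1))$. On those directions $G_k\preceq\lambda_1(G_k)/2$. Thus, for sufficiently negative $t$,
$$\dot D_1\le-D_1/K+KsD_2,\qquad\dot D_2\le-s^qD_2/K+K(D_1+sD_2).$$
Since $q<1$, the function $D_2+K^2D_1$ is nonincreasing there. It tends to zero at $-\infty$, so it vanishes. Alignment is preserved by the flow, so $M(t)$ is aligned for all $t$. Hence $L_{k+1}$ is aligned.

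**Step 4: transport of the small eigenvalues.** After $p=p_0$, define $Y$ using the top $k+1$ eigenvectors. By (3) and (9), it evolves by conjugation with the rotation generated by their projection. The other terms have total size $O(p_0^{1-\nu})+o(1)$.

By (25), the rotation before time $-T$ is arbitrarily small when $p_0$ and $T$ are large. On $[-T,T]$ it converges to the rotation generated by the range projection of $M$. That rotation is block diagonal, by Step 3.

Let $p_0,T\to\infty$ slowly, and let $t_{k+1}$ be the time $T$ after the origin. Then the first part of (23) holds for $k+1$, and $Y_{k+1}=OY^+O^\top$ with $O$ orthogonal and block diagonal. By (26), $O=I+O(\gamma)$ on each $\mathcal H_i$ with $i\ne k+1$.

Write $\Psi(Y)\Gamma=Y^\nu\Gamma+\Gamma Y^\nu$. Since $\gamma=2\delta^2$, Step 1 gives
$$Y_{k+1}=Y_k+\Psi(Y_k)\,\tau_k\Gamma_k+O(\delta^2)\qquad\text{on }\mathcal H_i,\ i\ne k+1,\tag{27}$$
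$$\|Y_{k+1}-I\|\le C(\|Y_k-I\|+\delta)\qquad\text{on }\mathcal H_{k+1}.\tag{28}$$

**Step 5: cancellation across plateaus.** Restrict to one space $\mathcal H_i$. Consider intervals of steps $l\le h<l'$, with $l'\le k+1$, that do not contain $h=i-1$. The rank-one terms in (7) vanish on $\mathcal H_i$ for these steps. So Lemma 1 gives
$$\Big\|\sum_{l\le h<l'}\tau_h\Gamma_h\Big\|\le C\delta\sqrt{l'-l}+C\gamma(l'-l)\le C\delta\sqrt{l'-l}.$$
Let $R_j$ be the maximum of
$$\Big\|Y_{l'}-Y_l-\Psi(Y_l)\sum_{l\le h<l'}\tau_h\Gamma_h\Big\|$$
over such intervals of length at most $2^j$. By (27), $R_0\le C\delta^2$. The map $\Psi$ is Lipschitz near $I$, so splitting an interval in two gives
$$R_{j+1}\le2R_j+C(\delta2^{j/2}+R_j)\,\delta2^{j/2}.$$
Divide by $2^{j+1}$ and iterate. Since $\sum_{2^j\le2r}\delta2^{j/2}\le C$, we obtain $R_j\le C\delta^2(j+1)2^j$.

Apply this before and after the exceptional step $h=i-1$, and use (28) for that step. On every $\mathcal H_i$,
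$$\|Y_{k+1}-I\|\le C\big(\delta\sqrt r+\delta^2r\ln(2r)\big).$$
This is at most $\eta$ when $C_N$ is large. The induction is complete.

**Step 6: convergence.** We have $L_r=W^*$. Run the flow for a further time $K\ln(1/\alpha)$ after $t_r$, with $K$ large. By (2), the small eigenvalues change by factors $1+o(1)$. By (10), at the end of this period $E=o(d\alpha^N)$. Therefore
$$|\rho|\le|\mathcal AS|+2E\le\alpha^N|\mathcal A(I)|+C\delta\sqrt d\,\|S-\alpha^NI\|_F+2E\le C\eta\,\delta\,d\alpha^N .$$

Let $\Theta=(W_1,\dots,W_N)$. Consider the flow while $\Theta$ stays within $R=c_1\alpha\sqrt d$ of its present value, where $c_1$ is a small constant. By Mirsky's inequality, at most $Cc_1^2d$ singular values of $W_N$ are below $\alpha/2$. Let $Q$ project onto their left singular vectors.

By (5), $\|GQ\|_F\le C(1+c_1\delta\sqrt d)|\rho|$, whereas $\|G\|_F=(1+o(1))\delta\sqrt d\,|\rho|$. For small $c_1$, it follows that
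$$\|\dot\Theta\|\ge\|\dot W_N\|_F=\|GW^{1-1/N}\|_F\ge c\,\delta\sqrt d\,\alpha^{N-1}|\rho| .$$
For small $\eta$, Lemma 8 applies. The flow converges to zero loss without leaving this ball.

At the limit, Mirsky's inequality bounds the sum of squares of the singular values of $W_N$ beyond the $r$-th by $Cd\alpha^2$. Hence $\operatorname{tr}S\le(Cd\alpha^2)^{N/2}$. Zero loss means $\mathcal A(L-W^*)=-\mathcal AS$, so (4) and (5) give $\|L-W^*\|_F\le2\operatorname{tr}S$. Thus
$$\|W(\infty)-W^*\|_F\le3\operatorname{tr}S\le C_N(\alpha\sqrt d)^N.\qquad∎$$
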